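\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\acc}{Acc}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\St}{\mathit{States}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Transition invariants of height $\omega$\\ and the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Podelski and Rybalchenko \cite{PR} proved that a program terminates if and
only if finitely many well-founded relations cover the transitive closure of
its transition relation on the accessible states. The union of these relations
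is called a disjunctively well-founded transition invariant, and the result is
known as the Termination Theorem.

How long can a program run if each of the relations has height $\omega$?
Berardi, Oliva and Steila \cite{BOS} gave the following answer. If the program
is deterministic, with a primitive recursive transition function and set of
final states, and if the heights of the states with respect to the relations
are primitive recursive, then the number of steps from an accessible state has
a primitive recursive bound. The condition on the heights is left implicit in
their statement. Their proof uses it, and Example~\ref{ex:needed} shows that
it cannot simply be dropped.

The aim of this note is a simpler proof of this theorem. It consists of one
induction on natural numbers, whose step is one application of the finite
pigeonhole principle. We need only a primitive recursive upper bound on the
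heights, and the relations themselves need not be decidable.

The proof in \cite{BOS} embeds computations into Erd\H{o}s trees, labels the
trees with ordinals, computes their ordinal heights by natural sums, and then
bounds lexicographic descents in $\NN^k$. Steila and Yokoyama \cite{SY} obtain
the theorem, for relations with primitive recursive bounds, by reverse
mathematics. The most elementary route we know in the literature is that of
Figueira, Figueira, Schmitz and Schnoebelen \cite[Section~7.1]{FFSS}. It turns
a computation into a controlled bad sequence in $\NN^k$ and applies a
quantitative form of Dickson's Lemma, which goes back to McAloon
\cite{McAloon}. The difficulty then lies in that bound. To prove it,
\cite{FFSS} passes to finite disjoint sums of powers of $\NN$, defines a
bounding function by recursion on the multiset ordering, finds a maximizing
strategy for this recursion, and locates the result in the fast-growing
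hierarchy. An alternative is to reduce the product order to the lexicographic
one \cite{AFS}.

We keep the passage to bad sequences and replace everything after it by
Lemma~\ref{lem:large}. We never decompose $\NN^k$, lower the dimension or
construct a ranking function. Instead we count large coordinates. If every
long enough interval of a bad sequence contains a vector with $d$ large
coordinates, we pick many such vectors and find two that agree on their small
coordinates. Some coordinate decreases from the first to the second, and it
turns out to be a further large coordinate of the second.

The closest earlier argument is due to Berger and Schwichtenberg \cite{BS},
who bound Dickson's Lemma for $k=2$ by the pigeonhole principle. Their key
lemma is essentially the case $d=1$ of ours. They show that the natural
analogue of their descent argument fails for $k=3$, and ask whether the
approach can be refined. Petrakis \cite{Petrakis} treats higher dimensions by
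a nested induction on the dimension and on the length of an increasing
subsequence. Forming consecutive intervals by iterating the previous bound is
a standard device, also used in \cite{BOS}, and separating large from small
coordinates is familiar from Rackoff's work on vector addition systems
\cite{Rackoff}. What we have not found elsewhere is the induction of
Lemma~\ref{lem:large}.

Section~\ref{sec:bad} proves the lemma, and Section~\ref{sec:bound} derives
the main theorem from it. These proofs use no cited result. For completeness
we also give short proofs of the two companion results of \cite{BOS}: the
ordinal bound $\omega^k$ in Section~\ref{sec:ordinal}, and the converse of the
main theorem in Section~\ref{sec:converse}.

\section{The length of controlled bad sequences}\label{sec:bad}

Fix $k\geq 1$. We write $v[1],\dots,v[k]$ for the coordinates of $v\in\NN^k$,
and $G^j$ for the $j$-th iterate of a function $G$.

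\begin{definition}\label{def:G}
Let $B:\NN\to\NN$ be non-decreasing, and let $v_0,\dots,v_{N-1}\in\NN^k$.
\begin{itemize}
\item The sequence is \emph{bad} if for all $i<j<N$ there is $c$ with
$v_j[c]<v_i[c]$.
\item It is \emph{controlled by $B$} if $v_i[c]\leq B(i)$ for all $i$ and $c$.
\item The functions $G_d:\NN\to\NN$ \emph{associated with $B$} are
\[
  G_0(n)=n+1,\qquad
  G_{d+1}(n)=G_d^{\,p+1}(n),\quad\text{where } p=(B(n)+1)^k .
\]
\end{itemize}
\end{definition}

By induction on $d$, we have $G_d(n)>n$ for all $n$.

\begin{lemma}\label{lem:large}
Let $v_0,\dots,v_{N-1}$ be bad and controlled by $B$. For all $d$ and $n$, if
$G_d(n)\leq N$, then there is $m\in[n,G_d(n))$ such that $v_m$ has at least
$d$ coordinates $\geq B(n)$.
\end{lemma}

\begin{proof}
By induction on $d$. For $d=0$ take $m=n$.

Assume the statement for $d$, and let $G_{d+1}(n)\leq N$. Put $b=B(n)$,
$p=(b+1)^k$ and $n_j=G_d^j(n)$, so that
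\[
  n=n_0<n_1<\dots<n_{p+1}=G_{d+1}(n).
\]
For each $j\in[0,p]$ the induction hypothesis gives $m_j\in[n_j,n_{j+1})$ such
that $u_j=v_{m_j}$ has at least $d$ coordinates $\geq B(n_j)$.

Truncate $u_0,\dots,u_p$ by replacing each coordinate $x$ with $\min(x,b)$.
There are only $p$ possible results, so $u_i$ and $u_j$ have the same
truncation for some $i<j$. Since the sequence is bad, $u_j[c]<u_i[c]$ for some
$c$. Then
\begin{equation}\label{eq:key}
  b\;\leq\; u_j[c]\;<\;u_i[c]\;\leq\; B(n_j).
\end{equation}
The first inequality holds because truncation erases the difference between
$u_j[c]$ and $u_i[c]$, and the last because $m_i<n_j$. So $u_j$ has $d$
coordinates that are $\geq B(n_j)\geq b$, and by \eqref{eq:key} the coordinate
$c$ is $\geq b$ and is not one of them. Take $m=m_j$.
\end{proof}

\begin{proposition}\label{prop:length}
A bad sequence in $\NN^k$ controlled by $B$ has length less than $G_k(1)$.
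\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:large} gives $m\geq1$ such that
$v_m[c]\geq B(1)\geq v_0[c]$ for every $c$, and the sequence is not bad.
\end{proof}

\section{A primitive recursive bound on the number of steps}\label{sec:bound}

\subsection{From computations to bad sequences}

A program $P$ consists of a set $\St$, a subset of initial states, and a
transition relation $R$, where $(s,s')\in R$ means that $s'$ is a successor of
$s$. We identify states with their numerical codes. We write $F$ for the set
of final states, those with no successor, and $\acc$ for the set of states
reachable from an initial state.

If a relation $Q$ has no infinite path, the \emph{height} of $s$ is the
ordinal
\[
  \hgt_Q(s)=\sup\{\hgt_Q(s')+1:(s,s')\in Q\}.
\]
We say that $Q$ has \emph{height at most $\omega$} if all these heights are
finite. A function $h:\St\to\NN$ \emph{bounds} $Q$ if $\hgt_Q(s)\leq h(s)$ for
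all $s$. For instance, any ranking function for $Q$ with values in $\NN$
bounds $Q$.

Suppose that $R^+\cap(\acc\times\acc)\subseteq R_1\cup\dots\cup R_k$, where
each $R_c$ has height at most $\omega$. Put
\[
  w(s)=(\hgt_{R_1}(s),\dots,\hgt_{R_k}(s))\in\NN^k .
\]
If $s_0,s_1,\dots$ is an $R$-path of accessible states and $i<j$, then
$(s_i,s_j)$ lies in some $R_c$, and so $w(s_j)[c]<w(s_i)[c]$. Thus
\emph{$w$ maps $R$-paths of accessible states to bad sequences}.

\subsection{Main Theorem}

For a deterministic program, let $t(s)$ be the successor of $s$ if
$s\notin F$, and let $t(s)=s$ if $s\in F$.

\begin{theorem}\label{thm:main}
Let $P$ be a program with
$R^+\cap(\acc\times\acc)\subseteq R_1\cup\dots\cup R_k$, and suppose that
\begin{enumerate}
\item the set $\St\setminus F$ is primitive recursive;
\item $R=\{(s,f(s)):s\in\St\setminus F\}$ for a primitive recursive function
$f$;
\item $R_1,\dots,R_k$ have height at most $\omega$, and $h:\St\to\NN$ bounds
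each of them.
\end{enumerate}
Then there is $g:\St\to\NN$, primitive recursive in $h$, such that for every
accessible $s$ the state $t^{g(s)}(s)$ is final, and hence
\[
  t^{g(s)}(s)=t^{g(s)+1}(s).
\]
In particular, if $h$ is primitive recursive then so is $g$.
\end{theorem}

\begin{proof}
For a state $s$ put
\[
  B_s(n)=\max_{i\leq n}h(t^i(s)).
\]
Let $G_d(s,\cdot)$ be the functions associated with $B_s$, and put
$g(s)=G_k(s,1)$.

By hypotheses 1 and 2, $t$ is primitive recursive, so $(s,n)\mapsto B_s(n)$ is
primitive recursive in $h$. The function $G_0$ is primitive recursive. If
$G_d$ is primitive recursive in $h$, then so is
\[
  I(s,n,0)=n,\qquad I(s,n,j+1)=G_d(s,I(s,n,j)),
\]
and therefore so is $G_{d+1}(s,n)=I(s,n,(B_s(n)+1)^k+1)$. After $k$ such steps
we find that $g$ is primitive recursive in $h$.

Let $s$ be accessible, and suppose that $t^{g(s)}(s)$ is not final. Since $t$
fixes the final states, $s,t(s),\dots,t^{g(s)}(s)$ is an $R$-path of
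accessible states. Its image under $w$ is bad, is controlled by $B_s$, and has
length $G_k(s,1)+1$. This contradicts Proposition~\ref{prop:length}.
\end{proof}

The main theorem of \cite{BOS} is the case in which the inclusion is an
equality, the relations $R_c$ and their heights are primitive recursive, and
$h=\max_c\hgt_{R_c}$. Whenever $h$ is primitive recursive, the final state
$t^{g(s)}(s)$ is a primitive recursive function of the accessible state $s$.
So is the exact number of steps, by a search bounded by $g(s)$.

A function $h$ as in hypothesis 3 always exists, so the existence of $g$ needs
no assumption on the complexity of the heights. Its primitive recursiveness
does need one.

\begin{example}\label{ex:needed}
Let $T(x)$ be the running time on input $x$ of a Turing machine that computes
a total function which is not primitive recursive. Then $T$ has no primitive
recursive bound, although the predicates $n<T(x)$ and $n\leq T(x)$ are
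primitive recursive. Take the states $(x,n)\in\NN^2$, the initial states
$(x,0)$, and the transitions from $(x,n)$ to $(x,n+1)$ for $n<T(x)$.
Hypotheses 1 and 2 hold, and
\[
  R_1=R^+\cap(\acc\times\acc)=\{((x,m),(x,n)):m<n\leq T(x)\}
\]
is a primitive recursive relation of height $\omega$. But every $g$ as in the
theorem satisfies $g(x,0)\geq T(x)$.
\end{example}

\subsection{The ordinal height}\label{sec:ordinal}

The same count of large coordinates gives the ordinal bound of \cite{BOS}. For
more general bounds of this kind see Blass and Gurevich \cite{BG}. This
subsection is not needed for Theorem~\ref{thm:main}. Here $P$ may be
nondeterministic, and nothing is assumed to be computable.

\begin{proposition}
The relation $R^+\cap(\acc\times\acc)$ is covered by $k$ relations of height
at most $\omega$ if and only if $Q=R\cap(\acc\times\acc)$ has no infinite path
and $\hgt_Q(s)<\omega^k$ for every accessible $s$.
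\end{proposition}

\begin{proof}
Assume that the cover exists. The image under $w$ of an infinite $Q$-path
would be controlled by the running maximum of its coordinates, so its long
initial segments would contradict Proposition~\ref{prop:length}. Hence
$\hgt_Q$ is defined.

For a finite non-empty path $\sigma$ of accessible states, let $\hgt(\sigma)$
be the $Q$-height of its last state, and let $\|\sigma\|$ be the largest
coordinate of $w$ along $\sigma$. We prove the following by induction on $d$,
for all $\sigma$ and all ordinals $\beta$.
\begin{quote}
If $\hgt(\sigma)\geq\beta+\omega^d$, then $\sigma$ extends to a path $\sigma'$
with $\hgt(\sigma')\geq\beta$ such that, for one of the added states $s'$, the
vector $w(s')$ has at least $d$ coordinates $\geq\|\sigma\|$.
\end{quote}
For $d=0$ add a successor of height at least $\beta$. For the step from $d$ to
$d+1$ put $b=\|\sigma\|$ and $p=(b+1)^k$. Since
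$\omega^{d+1}\geq\omega^d\cdot(p+1)$, the induction hypothesis gives
successive extensions $\sigma=\sigma_0,\sigma_1,\dots,\sigma_{p+1}$ with
$\hgt(\sigma_j)\geq\beta+\omega^d\cdot(p+1-j)$. It also gives, for each
$j\leq p$, a state added between $\sigma_j$ and $\sigma_{j+1}$ whose vector
$u_j$ has at least $d$ coordinates $\geq\|\sigma_j\|\geq b$. Truncating at $b$
as in Lemma~\ref{lem:large}, we find $i<j$ and $c$ with
$b\leq u_j[c]<u_i[c]\leq\|\sigma_j\|$. So $u_j$ has at least $d+1$ coordinates
$\geq b$, and we take $\sigma'=\sigma_{p+1}$.

If $\hgt_Q(s)\geq\omega^k$, apply this with $d=k$, $\beta=0$ and
$\sigma=\langle s\rangle$. We get a later state $s'$ with
$w(s')[c]\geq w(s)[c]$ for all $c$, which contradicts badness.

Conversely, write $\hgt_Q(s)=\omega^{k-1}\cdot a_1(s)+\dots+a_k(s)$ with
$a_c(s)\in\NN$. When the height decreases, so does some coefficient. Hence the
$k$ relations $\{(s,s')\in\acc\times\acc:a_c(s')<a_c(s)\}$ form the required
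cover.
\end{proof}

\section{The converse}\label{sec:converse}

We consider deterministic {\sf while-if} programs over $\NN$ with primitive
recursive assignments and tests. A state consists of a location and the values
of the variables. In an initial state, the location is the entry point and all
variables other than the inputs are $0$. One step performs one assignment or
test, so these programs satisfy hypotheses 1 and 2 of Theorem~\ref{thm:main}.

In \cite{BOS} an invariant is built by induction on the definition of a
primitive recursive function. We use instead a classical result of Meyer and
Ritchie \cite{MR}: every primitive recursive function is computed by a loop
program, and hence by a {\sf while-if} program, whose running time has a
primitive recursive bound.

\begin{theorem}
A total function is primitive recursive if and only if it is computed by a
{\sf while-if} program for which $R^+\cap(\acc\times\acc)$ is covered by
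finitely many relations bounded by a primitive recursive function. Moreover, a
single primitive recursive relation with primitive recursive heights suffices.
\end{theorem}

\begin{proof}
Given such a program, its output is read off the state $t^{g(s)}(s)$ of
Theorem~\ref{thm:main}, where $s$ is the initial state. So it is primitive
recursive in the input.

Conversely, take a program that computes the given primitive recursive
function within $T(x)$ steps on input $x$, with $T$ primitive recursive. By
working on copies, we may assume that it never changes its input variables.
For a state $s$, let $x(s)$ be the value of these variables, let $s^\circ$ be
the initial state with input $x(s)$, and put $h(s)=T(x(s))$. Then $s$ is
accessible if and only if $s=t^i(s^\circ)$ for some $i\leq h(s)$.

Let $R_1=R^+\cap(\acc\times\acc)$. We have $(s,s')\in R_1$ if and only if
there are $i<j\leq h(s)$ with $s=t^i(s^\circ)$, $s'=t^j(s^\circ)$ and
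$t^{j-1}(s^\circ)\notin F$. Thus $R_1$ is primitive recursive. If $s$ is
accessible, $\hgt_{R_1}(s)$ is the least $i\leq h(s)$ with $t^i(s)\in F$, and
otherwise it is $0$. So the heights are primitive recursive and are bounded by
$h$.
\end{proof}

\end{document}
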